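# Adaptive Level Set Estimation of a Gauss–Markov Process Under a Power Constraint: Sequential Tests, Error Exponents, and a Critical Power

Claude

*Autonomous unpublished manuscript*

***Abstract*—A power-limited sensor takes noisy samples of a scalar stationary Gauss–Markov process, and a fusion center must decide when the process exceeds a threshold $\gamma$. With instantaneous feedback, the time and energy of each sample may depend on all earlier observations. We study the smallest long-run error probability over all such policies. For real-time decisions and zero hardware energy, we reduce this control problem to one sequential test about a single Gaussian variable. The reduction is exact at every power when the threshold equals the mean. For any other fixed threshold, it is exact up to a term that is stretched-exponentially small in the power. For arbitrary hardware energy, and for both real-time and delayed decisions, we find the exact error exponent as $\gamma\to\infty$. It increases with the power $P$ up to an explicit critical power $P_c$ and is constant afterwards. If $P$ exceeds $P_c$ by at least a fixed margin and $\gamma$ or $P$ tends to infinity, the minimum real-time error is asymptotic to $K\varphi(\gamma)^{4/3}(P-P_c)^{-1/3}$, where $\varphi$ is the standard normal density and $K$ is a universal constant. In this regime, delayed decisions gain at most a factor $4^{1/3}$.**

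## I. Introduction

In level set estimation (LSE), a monitor needs to know where a signal exceeds a threshold, and has no other use for its value. A battery-powered gas detector is a typical example. Energy spent while the concentration is clearly safe is mostly wasted, yet a detector that spends nothing at those times will miss the next excursion.

Wang, Wu, Yang, and Lin [1] formulated power-constrained LSE for a Gauss–Markov process, with a hardware energy and a transmission energy for each sample. They computed the error probability of uniform sampling and optimized the sampling rate. Their work leaves open what the same power can achieve if the sensor reacts to its observations.

Adaptive LSE has mainly been analyzed for a static function that can be queried in any order [2]–[4]. A cube-root decay of the error for Brownian-type paths can be anticipated from the multiscale bounds in [4] and from active learning rates [5]. Those results give no sharp constants, and their algorithms revisit locations, which is impossible in time. Work on causal sampling [6], [7] treats squared error and lets the sensor watch the process for free. Costly noisy samples of a drifting Gaussian state are treated in [8], for a loss that depends only on the posterior variance, so the observed values do not affect the schedule. The closest structural result is due to Barilla [9]. For a two-state Markov chain, unrestricted signal structures, and vanishing fixed costs, he reduces long-run information acquisition to a static problem.

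In this paper, we optimize over all causal policies in the model of [1]. We first show that the real-time error of every policy is at least that of a sequential test of Chernoff–Bather type [10]–[12] with a quadratic sampling cost. We then show that the loss of information over time acts on this test as a Brownian scaling, so repeating a suitable test reproduces its distribution exactly. With zero hardware energy, the lower bound is therefore tight for $\gamma=0$, and tight up to $O(e^{-\kappa P^{2/3}})$ for each fixed $\gamma$ (Theorems 1 and 2).

We next allow any hardware energy. For a high threshold at fixed power, every nonadaptive schedule is asymptotically no better than switching the sensor off. Adaptive sensing has a strictly larger error exponent, which we determine exactly, including for the delayed criterion of [1] (Theorem 3). Above a critical power we obtain the asymptotic real-time error with its constant (Theorem 4). The policy that attains it spends the critical power on uniform sampling and the remainder on rare visits to the threshold. To our knowledge, these are the first such results for adaptive sensing in this model.

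## II. System Model

**Assumptions 1** *The process and the sensor satisfy the following.*

1) *$x(t)$ is a zero-mean Gaussian process with covariance $\rho^{|t-t'|}$, where $0<\rho<1$.*

2) *A sample at time $t_i$ with energy $E_i>0$ gives the fusion center (FC) the value*
$$y_i=\sqrt{E_i}\,x(t_i)+\xi_i, \tag{1}$$
*where the $\xi_i\sim\mathcal N(0,\sigma^2)$ are independent of each other and of $x$. The sample costs $E_c+E_i$ whatever the value of $x(t_i)$, where $E_c\ge0$ is the hardware energy.*

3) *A policy chooses $(t_i,E_i)$ as a measurable function of $y_1,\dots,y_{i-1}$ and an independent random seed. The times are nonnegative and nondecreasing, with finitely many in each bounded interval.*

The first two items are the model of [1]. The third replaces uniform sampling and treats feedback as free and instantaneous. Several samples may be taken at one instant, each paying $E_c$.

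We choose units so that $\rho=e^{-1}$ and $\sigma^2=1$. A physical power $P_0$ then becomes $P=P_0/(\sigma^2\ln\rho^{-1})$. The power constraint is
$$\limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{t_i\le T}(E_c+E_i)\le P. \tag{2}$$
By symmetry we take $\gamma\ge0$. We write $\varphi$ and $Q$ for the standard normal density and tail.

Let $\mathcal F_t$ be generated by the seed and the samples up to time $t$. The choices of the policy cancel from Bayes' formula, so the posterior is the Gaussian posterior of the realized schedule. Thresholding its mean is optimal [1, Theorem 1]. The *real-time error* is
$$J_r=\limsup_{T\to\infty}\frac1T\int_0^T\mathbb P\Big[\mathbb I\{\mathbb E[x(t)|\mathcal F_t]>\gamma\}\ne\mathbb I\{x(t)>\gamma\}\Big]dt. \tag{3}$$
The *delayed error* $J_d$, which is the criterion of [1], has $\mathcal F_T$ in place of $\mathcal F_t$. Their infima under (2) are denoted $J_r^*(\gamma,P)$ and $J_d^*(\gamma,P)$. Clearly $J_d^*\le J_r^*$.

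Write the law of $x(t)$ given $\mathcal F_t$ as $\mathcal N(m_t,1/(1+u_t))$. The information $u_t$ starts at zero and jumps by $E_i$ at $t_i$. Between samples,
$$\dot m_t=-m_t,\qquad \dot u_t=-c(u_t),\qquad c(u):=2u(1+u). \tag{4}$$
By the two-filter formula [13] and time reversibility, $x(t)$ given $\mathcal F_T$ has variance $1/(1+u_t+\bar u_t)$. Here $\bar u_t$ obeys the same recursion backwards from $T$, driven by the samples in $(t,T]$. Integrating the two recursions gives
$$\int_0^Tc(u_t)\,dt\le\sum_{t_i\le T}E_i,\qquad\int_0^Tc(\bar u_t)\,dt\le\sum_{t_i\le T}E_i. \tag{5}$$
This conversion of acquisition cost into a running cost parallels the virtual flow payoff of [9].

Over a time $r$ without samples, (4) maps $u$ to $ue^{-2r}/(1+u(1-e^{-2r}))$. This map is increasing, subadditive, 1-Lipschitz, and bounded by $1/(2r)$. Hence, even if $x(t+r)$ is revealed exactly,
$$\bar u_t\le\frac1{2r}+\sum_{t<t_i\le t+r}E_i. \tag{6}$$

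## III. Reduction to a Sequential Test

Let $X\sim\mathcal N(0,1)$ and $Y_u=uX+W_u$, where $W$ is an independent Brownian motion. A *test* observes $Y$ up to a finite, possibly randomized, stopping time $U$ and decides whether $X>\gamma$. Its *cost* is $\mathbb E\,c(U)$. Define
$$V(\gamma,P):=\inf\{\text{error probability of a test}:\ \mathbb E\,c(U)\le P\}. \tag{7}$$
Randomization makes $V$ convex in $P$, hence continuous for $P>0$.

In the clock $v=u/(1+u)$, the posterior mean $B_v=Y_u/(1+u)$ is a standard Brownian motion and the posterior variance is $1-v$. With $\tau=U/(1+U)$, the best decision has error $\mathbb E\,Q(|B_\tau-\gamma|/\sqrt{1-\tau})$.

### A. Lower Bound for All Policies

**Theorem 1** *Fix a policy and $T$, and draw $t$ independently and uniformly from $[0,T]$. There is a test for which $(U,B_\tau)$ has the law of $(u_t,m_t)$, and a test for which it has the law of $(u_t+\bar u_t,\mathbb E[x(t)|\mathcal F_T])$. Consequently, for all $\gamma$, $E_c$, and $P>0$,*
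$$J_r^*(\gamma,P)\ge V(\gamma,P),\qquad J_d^*(\gamma,P)\ge V(\gamma,4P). \tag{8}$$

*Proof:* We use the standard representation of a posterior mean as a time-changed Brownian motion. Include $t$ in the seed, and let $\mathcal N(\mu_i,1-v_i)$ be the law of $x(t)$ given the seed and the first $i$ samples. These data determine $v_{i+1}$. Moreover,
$$\mu_{i+1}-\mu_i=\sqrt{v_{i+1}-v_i}\,\zeta_{i+1},$$
where $\zeta_{i+1}$ is the standardized innovation of $y_{i+1}$, with a suitable sign.

A tester can simulate the policy by taking
$$\zeta_{i+1}=\frac{B_{v_{i+1}}-B_{v_i}}{\sqrt{v_{i+1}-v_i}},$$
or an independent normal variable if $v_{i+1}=v_i$. By the strong Markov property the simulated samples have the correct law, and $\mu_i=B_{v_i}$. The tester stops when the next requested sampling time exceeds $t$ for the first test, or $T$ for the second.

The errors of these tests are the real-time and delayed errors averaged over $[0,T]$. By (5) and $c(u+\bar u)\le2c(u)+2c(\bar u)$, their costs are at most $P+o(1)$ and $4P+o(1)$ as $T\to\infty$. ■

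### B. Repeating a Test

In the coordinates $(v,m)$, a time $r$ without samples maps the posterior to $(e^{-2r}v,e^{-r}m)$, which is a Brownian scaling. Let $\mathcal C$ be a relatively open subset of $[0,1)\times\mathbb R$ on which $v$ is bounded away from 1. We call $\mathcal C$ *stable* if
$$(v,m)\in\mathcal C,\ \ 0<a\le1\quad\Longrightarrow\quad(a^2v,am)\in\mathcal C.$$
The test associated with $\mathcal C$ stops when $(v,B_v)$ first lies outside $\mathcal C$.

**Algorithm 1** Repeated sequential test

1. Input: a stable region $\mathcal C$, a period $d$, and an energy step $\Delta$. Set $(v,m)=(0,0)$ and $k=0$.
2. At time $kd$, observe a fresh path $r\mapsto r\,x(kd)+W_r$, updating $(v,m)$ by Bayes' rule until $(v,m)\notin\mathcal C$.
3. Declare $x(t)>\gamma$ on $[kd,(k+1)d)$ if and only if $m>\gamma$.
4. Replace $(v,m)$ by $(e^{-2d}v,e^{-d}m)$, increase $k$ by one, and return to step 2.

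Step 2 is implementable under Assumptions 1. Samples of energy $\Delta$, multiplied by $\sqrt\Delta$, are the increments of the path on a grid of mesh $\Delta$. The FC fills in the gaps with independent Brownian bridges, whose law does not depend on $x(kd)$, and discards the path after the exit. A path of length $R$ costs at most $(R/\Delta+1)(\Delta+E_c)$.

**Lemma 1** *Suppose that the test associated with a stable region has error $\epsilon$ and cost $p$. Then Algorithm 1 has error at most $\epsilon+\sqrt d$ at every time. Its expected energy over the first $n$ periods is at most*
$$(1+E_c/\Delta)(\sqrt p+ndp)+n(\Delta+E_c). \tag{9}$$

*Proof:* The state is always the posterior given the retained paths. We claim that after each execution of step 2 it has the law of $(\tau,B_\tau)$, where $\tau$ is the exit time from $\mathcal C$. This is clear for $k=0$.

Suppose it holds for $k$, and put $a=e^{-d}$. After step 4 the state has the law of $(a^2\tau,aB_\tau)$. This is the point at which the Brownian motion $\tilde B_v=aB_{v/a^2}$ exits the scaled region $\{(a^2v,am):(v,m)\in\mathcal C\}$. By stability the scaled region lies in $\mathcal C$, so $\tilde B$ has not left $\mathcal C$ earlier. Step 2 continues a Brownian motion from this point until it leaves $\mathcal C$. The strong Markov property proves the claim.

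The error at each time $kd$ is therefore $\epsilon$. The values $x(0)$ and $x(r)$ lie on opposite sides of $\gamma$ only if
$$|x(0)+x(r)-2\gamma|\le|x(0)-x(r)|.$$
The sum and difference are independent, with variances at least 2 and at most $2r$. This event thus has probability at most $\sqrt r$, which gives the error bound.

The first path has mean length $\mathbb EU\le\sqrt p$. By the claim, each later path restores on average the information lost in one period. By (4) this loss is at most $d\,\mathbb E\,c(U)=dp$, which gives (9). ■

### C. The Optimum Policy

Put $s=-\ln(1-v)$ and $z=(m-\gamma)/\sqrt{1-v}$. A *confidence region* is a relatively open set
$$\{s<\bar s,\ |z|<\beta(s)\},\qquad\beta\text{ nonincreasing with values in }[0,\infty]. \tag{10}$$
With such a region, Algorithm 1 senses while a confidence interval contains $\gamma$, as in [2], [3]. Monotone boundaries for tests with linear cost were established in [12], where the extension to increasing cost rates is also noted. We need a quantitative version.

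**Lemma 2** *Let $\lambda>0$ and $\bar s<\infty$. Among tests with $\ln(1+U)\le\bar s$, the error plus $\lambda$ times the cost is minimized by a confidence region with $\beta(s)\le e^{-2s}/\lambda$. This region contains every point with*
$$|z|\le\gamma e^{-s/2},\qquad s\le\bar s-1,\qquad\lambda e^{3s/2}\le a_\gamma:=10^{-3}e^{-2\gamma^2}. \tag{11}$$

*Proof:* In the clock $s$, the coordinate $z$ follows $dZ=\frac12Z\,ds+d\tilde W$, with $\tilde W$ a Brownian motion. The penalty $\lambda c$ accrues at the increasing rate $k(s)=\lambda(4e^{2s}-2e^s)$. If $L$ is the local time of $Z$ at zero, the Itô–Tanaka formula gives
$$\mathbb E_zQ(|Z_S|)=Q(|z|)-\varphi(0)\,\mathbb E_zL_S$$
for bounded stopping times $S$. The best gain from continuing at $(s,z)$ is therefore
$$G(s,z)=\sup_{S\le\bar s-s}\mathbb E_z\Big[\varphi(0)L_S-\int_0^Sk(s+r)\,dr\Big]\ge0.$$
For a fixed stopping time of $\tilde W$, truncated at $\bar s-s$, the expectation is continuous in $(s,z)$. Hence $G$ is lower semicontinuous. In a finite-horizon Markov stopping problem with bounded continuous payoff and lower semicontinuous value, it is optimal to stop when value and payoff first agree [14, Corollary 2.9]. Thus the exit from $\{G>0\}$ is optimal.

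The function $G$ is even in $z$ and nonincreasing in $s$. If $|z'|>|z|$, a path from $z'$ collects no local time before $|Z|$ reaches $|z|$. So $G(s,z')\le\sup_{s'\ge s}G(s',z)=G(s,z)$, and $\{G>0\}$ has the form (10).

Applying the Itô–Tanaka formula to $(b-|z|)_+^2/(2b)$ gives $\mathbb E_zL_S\le\mathbb E_zS/(2b)$ for $|z|\ge b$. For $b=e^{-2s}/\lambda$ we have $\varphi(0)/(2b)\le k(s)$, so $G(s,z)=0$ when $|z|\ge b$.

Finally, assume (11) and take $S=e^{-s}$. The density of $Z_r$ at zero is
$$(2\pi(e^r-1))^{-1/2}\exp\Big(-\frac{z^2}{2(1-e^{-r})}\Big).$$
Integrating it over $[S/2,S]$ gives $\mathbb E_zL_S\ge e^{-s/2-2\gamma^2}/(4\sqrt\pi)$. The penalty is at most $4e^2\lambda e^s$, so $G(s,z)>0$. ■

**Theorem 2** *Let $E_c=0$. For every $P>0$,*
$$J_r^*(0,P)=V(0,P). \tag{12}$$
*For every $\gamma>0$ there are $C,\kappa>0$, depending only on $\gamma$, such that for every $P>0$,*
$$V(\gamma,P)\le J_r^*(\gamma,P)\le V(\gamma,P)+Ce^{-\kappa P^{2/3}}. \tag{13}$$
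*The upper bounds are approached by Algorithm 1 with a randomly chosen confidence region.*

*Proof:* Let $V_s(\gamma,P)$ be the infimum in (7) over finite mixtures of tests associated with stable confidence regions. It is convex and nonincreasing in $P$, takes values in $[0,1/2]$, and tends to zero as $P\to\infty$. Lemma 1, with $d\to0$ and $\Delta/d\to0$, gives $J_r^*\le V_s$. By Theorem 1, it remains to compare $V_s$ with $V$.

Let $-\lambda$ be a subgradient of $V_s(\gamma,\cdot)$ at $P$, so $0\le\lambda\le1/(2P)$. If $\lambda=0$, then $V_s(\gamma,P)=0$ and there is nothing to prove. Otherwise, every stable confidence region with error $\epsilon$ and cost $p$ satisfies
$$V_s(\gamma,P)+\lambda P\le\epsilon+\lambda p. \tag{14}$$
Any test can be approximated by its truncations. As $\bar s\to\infty$, the minimum in Lemma 2 therefore tends to a limit no larger than $V(\gamma,P)+\lambda P$.

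We now check stability. Along the flow (4), $s$ is nonincreasing and
$$\dot z=-e^s\big(z+\gamma e^{-s/2}\big).$$
Thus $|z|$ never exceeds the larger of its initial value and the current value of $\gamma e^{-s/2}$. For $\gamma=0$, every confidence region is stable. Then (14) gives
$$V_s(0,P)=V(0,P), \tag{15}$$
which proves (12).

For $\gamma>0$, define $s_1$ by $\lambda e^{3s_1/2}=a_\gamma$. By enlarging $C$, we may assume that $P$ is so large that $s_1\ge1$. Take $\bar s\ge s_1+1$, and intersect the region of Lemma 2 with $\{s<s_1\}$. By (11) the result is stable.

This truncation does not raise the cost. It raises the error by at most the probability that the original test runs past $s_1$. On that event $|Z|<b:=e^2a_\gamma^{-4/3}\lambda^{1/3}$ throughout $[s_1-1,s_1]$. Over each subinterval of length $b^2$, the conditional variance of $Z$ is at least $b^2$, so $Z$ ends in $(-b,b)$ with conditional probability at most $2\varphi(0)<0.8$. The event has probability at most $0.8^{\lfloor b^{-2}\rfloor}\le Ce^{-\kappa P^{2/3}}$. Now (14) gives (13). ■

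## IV. Error Exponent and Critical Power

In this section $E_c\ge0$ is arbitrary and fixed.

### A. A Universal Constant

Consider a test of the sign of the drift $x$ in $Y_u=ux+W_u$. Let $\epsilon(x)$ be its error probability and $n(x)=2\mathbb E_xU^2$. With $g_A(x)=e^{-x^2/(2A^2)}$, define
$$F(A,q):=\inf\Big\{\int g_A\,\epsilon\,dx:\ \int g_A\,n\,dx\le q\Big\},\qquad K:=\lim_{A\to\infty}F(A,1). \tag{16}$$
The limit exists because $F$ is nondecreasing in $A$.

**Lemma 3** *We have $0<K<\infty$, and the following hold.*

*(a) $V(0,p)\le(1+o(1))K\varphi(0)^{4/3}p^{-1/3}$ as $p\to\infty$.*

*(b) Fix $M\ge0$. Let $p/\varphi(\gamma)\to\infty$ with $p$ bounded away from zero. Every test with $2\mathbb E(U-M)_+^2\le p$ has error at least $(1-o(1))K\varphi(\gamma)^{4/3}p^{-1/3}$, uniformly over such tests.*

*Proof:* Brownian scaling turns a test with functions $\epsilon(x)$, $n(x)$ into one with $\epsilon(x/a)$, $a^{-4}n(x/a)$. Hence
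$$F(A,q)=q^{-1/3}F(Aq^{1/3},1), \tag{17}$$
and $K\le(\int\epsilon)(\int n)^{1/3}$ whenever both integrals are finite and positive. Wald's test, which stops when $|Y_u|=1$, has $\mathbb E_xe^{-rU}=\cosh x/\cosh\sqrt{x^2+2r}$ and
$$\epsilon(x)=\frac1{1+e^{2|x|}},\qquad\frac{n(x)}2=\frac{2\tanh^2x-1}{x^2}+\frac{\tanh x}{x^3}. \tag{18}$$
Both functions are integrable, so $K<\infty$.

A test feasible for $F(1,1)$ has $\mathbb EU^2<1/4$ under the standard normal prior. By Chebyshev's inequality, $U\le1$ and $|B_\tau|\le2$ with probability at least $1/2$. Its error is at least $Q(2\sqrt2)/2$, so $K>0$.

If $2\mathbb EU^2\le p$, the cost is at most $p+\sqrt{2p}$. Thus $V(0,p+\sqrt{2p})\le\varphi(0)F(1,p/\varphi(0))$, and (17) gives (a).

For (b), put $q=p/\varphi(\gamma)$ and $A=q^{-1/6}$. Since $\gamma^2=O(\ln q)$, completing a square gives
$$\varphi(\gamma+x)\ge\eta\,\varphi(\gamma)g_A(x),\qquad\eta=\exp\Big(-\frac{\gamma^2A^2}{2(1-A^2)}\Big)\to1.$$
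View the test as a test of the sign of $X-\gamma$. By Minkowski's inequality,
$$\Big(\int g_A\,n\Big)^{1/2}\le(q/\eta)^{1/2}+O(M\sqrt A).$$
The error is thus at least $\eta\varphi(\gamma)F(A,(1+o(1))q)$. Since $Aq^{1/3}\to\infty$, (17) gives (b). ■

### B. The Power Needed to Avoid Missed Excursions

For $\theta>0$, define
$$D(\theta,E):=\int_\theta^{\theta+E}\frac{du}{c(u)}=\frac12\ln\frac{(\theta+E)(1+\theta)}{\theta(1+\theta+E)},\qquad\Pi(\theta):=\inf_{E>0}\frac{E_c+E}{D(\theta,E)}. \tag{19}$$
After a first sample of energy $\theta+E$, uniform sampling with energy $E$ and period $D(\theta,E)$ keeps $u_t\ge\theta$. We call this a *patrol at level* $\theta$. Its power can be made arbitrarily close to $\Pi(\theta)$.

For $\theta<\theta'$ and $r\ge0$, we have $1<c(\theta'+r)/c(\theta+r)\le c(\theta')/c(\theta)$. The infimum in (19) is attained if $E_c>0$, and it equals $c(\theta)$ if $E_c=0$. Hence $\Pi$ is continuous and strictly increasing. Also $\Pi\ge c$ and $\Pi(0+)=0$, so $\Pi^{-1}$ is defined on $(0,\infty)$.

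**Lemma 4** *Let $0<\theta<M$ and $M'=2M+c(M)+1$. Write $E_i=E_i'+E_i''$, where $E_i'$ is the increase in $\min(u_t,M)$ caused by sample $i$. On every sample path, with sums over $t_i\le T$,*
$$\sum(E_c+E_i')\ge\Pi(\theta)\int_0^T\mathbb I\{\theta<u_t<M\}\,dt, \tag{20}$$
$$\int_0^T2(u_t-M)_+^2dt\le\sum E_i'',\qquad\int_0^T2(u_t+\bar u_t-M')_+^2dt\le4\sum E_i''. \tag{21}$$

*Proof:* Consider the potential
$$\int_\theta^{\max(\theta,\min(u_t,M))}\frac{du}{c(u)}.$$
It is nonnegative, starts at zero, and decreases at unit rate while $\theta<u_t<M$. Sample $i$ increases it by at most $D(\theta,E_i')\le(E_c+E_i')/\Pi(\theta)$. This proves (20).

The process $(u_t-M)_+$ jumps by $E_i''$ and decreases at rate at least $2(u_t-M)_+^2$. This proves the first inequality in (21).

Let $\bar u'$ and $\bar u''$ be the backward recursions driven by $E_i'$ and $E_i''$. Subadditivity gives $\bar u\le\bar u'+\bar u''$. The $E_i'$ in any unit interval sum to at most $M+c(M)$, so (6) gives $\bar u'\le M+c(M)+1$. Therefore
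$$(u_t+\bar u_t-M')_+\le(u_t-M)_++\bar u''_t.$$
Squaring, and applying (5) to $\bar u''$, proves the second inequality. ■

Write $\langle f_t\rangle=T^{-1}\int_0^T\mathbb Ef_t\,dt$. The next lemma shows that later samples cannot make up for frequent periods of low information.

**Lemma 5** *Fix $0<\theta<\theta'$, $\alpha>0$, and $\bar P>0$. For all large $\gamma$, every policy with power at most $\bar P$ and $J_d<e^{-(1+\theta')\gamma^2/2}$ satisfies $\langle\mathbb I\{u_t\le\theta\}\rangle<\alpha$ for all large $T$.*

*Proof:* Suppose that the average is at least $\alpha$ for arbitrarily large $T$. Fix $\theta''\in(\theta,\theta')$ and a small $h\in(0,1)$. For $t\in[h,T]$, let $\mu=\mathbb E[x(t-h)|\mathcal F_t]$. By (5), $\mathbb E\mu^2\le1$, and Markov's inequality, there is $A=A(\alpha,\bar P)$ such that the event
$$u_t\le\theta,\qquad|\mu|\le A,\qquad u_{t-h}+\sum_{t-h<t_i\le t}E_i\le A$$
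has time-averaged probability at least $\alpha/2$ for arbitrarily large $T$.

For the decision about $x(t-h)$, reveal $x(t)$ to the FC. By the Markov property, samples after $t$ are then irrelevant. Let $H$ and $\delta^2$ be the mean and variance of $x(t-h)$ given $\mathcal F_t$ and $x(t)$. The increment $x(t)-x(t-h)$ has conditional variance at most $2h$. Together with (6), this gives, on the above event,
$$\Big(1+A+\frac1{2h}\Big)^{-1}\le\delta^2\le2h.$$
On the same event, $H$ given $\mathcal F_t$ is Gaussian with mean $\mu$. If $h$ is small enough, its variance lies between
$$\big((1+\theta)^{-1/2}-\sqrt{2h}\big)^2-2h\ge\frac1{1+\theta''}$$
and 1.

When $|H-\gamma|\le\delta$, any decision errs with probability at least $Q(1)$. Therefore
$$J_d\ge\alpha\,Q(1)\varphi(0)\Big(1+A+\frac1{2h}\Big)^{-1/2}e^{-(1+\theta'')(\gamma+A+1)^2/2}.$$
For large $\gamma$ this contradicts the hypothesis. ■

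### C. A Three-Stage Policy

The policy below uses cheap measurements to decide where to make expensive ones, as in distilled sensing [15].

**Lemma 6** *Let $q:=pe^{\gamma^2/2}\to\infty$ with $p$ bounded away from zero. Put $\ell=\ln q$ and $\epsilon_*=K\varphi(\gamma)^{4/3}p^{-1/3}$.*

*(a) Some policy has power at most $(1+o(1))p+O(\ell^8)$ and $J_r\le(1+o(1))\epsilon_*$.*

*(b) Fix $\theta>0$ and $\alpha\in(0,1)$. If $p\le\ell^9$, some policy has power at most $\Pi(\theta)+\alpha+(1+o(1))p$ and*
$$J_r\le(1+o(1))\epsilon_*+e^{-(1-\alpha)^2(1+\theta-o(1))\gamma^2/2}. \tag{22}$$

*Proof:* Divide time into blocks of length $h=\ell^{-4}$.

*Tracking.* By (15) and Lemma 3(a), some mixture of stable tests for the threshold zero has cost at most $q$ and error at most $(1+o(1))K\varphi(0)^{4/3}q^{-1/3}$. Truncating at $U=q$ preserves stability and adds at most $1/(2q)$ to the error.

The *tracker* runs Algorithm 1 with this mixture, afresh in one block, on $\tilde x=x-\gamma$. It uses $\lceil hq^{3/4}\rceil$ periods and $\Delta=q^{1/8}$. For large $q$, its energy never exceeds $q^2$. Let $\tilde{\mathbb P}$ be the law under which $\tilde x$ is the centered process of Assumptions 1. By Lemma 1, under $\tilde{\mathbb P}$ the tracker has error at most $(1+o(1))K\varphi(0)^{4/3}q^{-1/3}$ and mean energy at most $(1+o(1))hq$.

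*Screening.* At the start of a block, take one sample of energy $\ell^4$. It gives an estimate $\hat x$ with noise variance $h$. Run the tracker if $|\hat x-\gamma|\le1/\ell$. Otherwise classify the whole block by the sign of $\hat x-\gamma$. These samples use power $O(\ell^8)$.

Call a block bad if $\sup|x-\hat x|>1/\ell$ on it. The Gaussian process $x-\hat x$ has variance at most $3h$ and expected supremum $O(\sqrt h)$. By the Borell–TIS inequality, a block is bad with probability $e^{-\Omega(\ell^2)}=o(q^{-3})$. Bad blocks thus contribute $o(\epsilon_*)$ to the error and $o(1)$ to the power. In any other block, errors and tracking can occur only if $\sup|\tilde x|\le2/\ell$.

On the block $[0,h]$, put
$$\Lambda=\frac12\Big(\tilde x(0)+\tilde x(h)+\int_0^h\tilde x(t)\,dt\Big).$$
Under $\tilde{\mathbb P}$, it has covariance 1 with each $\tilde x(t)$ in the block, and variance $1+h/2$. The Cameron–Martin formula gives
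$$\frac{d\mathbb P}{d\tilde{\mathbb P}}=\exp\Big(-\gamma\Lambda-\frac{\gamma^2}2\Big(1+\frac h2\Big)\Big).$$
Since $\gamma=O(\sqrt\ell)$, this is at most $(1+o(1))e^{-\gamma^2/2}$ when $\sup|\tilde x|\le2/\ell$. Multiplying the tracker's error and mean energy by this factor proves (a).

*Patrolling.* If $p\le\ell^9$, then $\ell\sim\gamma^2/2$. Run a patrol at level $\theta$ with power at most $\Pi(\theta)+\alpha$. Let $m$ be the posterior mean at the start of a block, based on patrol samples alone. If $m>\alpha\gamma$, screen and track as above. Otherwise declare $x\le\gamma$ on the whole block.

Skipping blocks cannot increase the tracking energy or the errors counted in (a). Since $m$ is centered Gaussian with variance at most 1, the screening power falls to $O(\ell^8Q(\alpha\gamma))=o(1)$. An error in a skipped block requires $x(t)-m>(1-\alpha)\gamma$. This difference is centered Gaussian with standard deviation at most $(1+\theta)^{-1/2}+\sqrt{2h}$, which gives (22). ■

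### D. The Optimum Error

Define the *critical power*
$$P_c:=\Pi(1/3)=\inf_{E>0}\frac{2(E_c+E)}{\ln\dfrac{4(1+3E)}{4+3E}}. \tag{23}$$

**Theorem 3** *Fix $E_c\ge0$ and $P>0$. For both $J^*=J_r^*$ and $J^*=J_d^*$,*
$$\lim_{\gamma\to\infty}\frac{-\ln J^*(\gamma,P)}{\gamma^2/2}=\begin{cases}1+\Pi^{-1}(P),&P\le P_c,\\[2pt]4/3,&P\ge P_c.\end{cases} \tag{24}$$
*For $E_c=0$, we have $P_c=8/9$, and the limit is $\min\{(1+\sqrt{1+2P})/2,\ 4/3\}$.*

*Proof:* Take $\theta<\Pi^{-1}(P)$ and fixed $\alpha,p>0$ with $\Pi(\theta)+\alpha+p<P$. Lemma 6(b) gives a real-time exponent of at least $\min\{4/3,(1-\alpha)^2(1+\theta)\}$. Letting $\alpha\to0$ and $\theta\to\Pi^{-1}(P)$ proves achievability.

Theorem 1 and Lemma 3(b) bound the delayed exponent by $4/3$. For the other bound, consider a policy of power at most $P\le\bar P$ that satisfies the hypothesis of Lemma 5. Choose $M>\theta$ with $c(M)\ge2\bar P/\alpha$. By (5), $\langle\mathbb I\{u_t\ge M\}\rangle\le\alpha$ for large $T$. Lemma 5 and (20) then give
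$$0\le\limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{t_i\le T}E_i''\le P-(1-2\alpha)\Pi(\theta). \tag{25}$$
This is impossible if $\theta>\Pi^{-1}(P)$ and $\alpha$ is small. Hence, for every $\theta'>\Pi^{-1}(P)$, we have $J_d^*\ge e^{-(1+\theta')\gamma^2/2}$ for all large $\gamma$.

For $E_c=0$, substitute $\Pi(\theta)=2\theta(1+\theta)$. ■

**Theorem 4** *Fix $E_c\ge0$. Let $\gamma\ge0$ and $P>P_c$ vary so that $P-P_c$ is bounded away from zero and $P/\varphi(\gamma)\to\infty$. Then*
$$J_r^*(\gamma,P)=(1+o(1))\,\frac{K\,\varphi(\gamma)^{4/3}}{(P-P_c)^{1/3}}, \tag{26}$$
$$\big(4^{-1/3}-o(1)\big)\,J_r^*(\gamma,P)\le J_d^*(\gamma,P)\le J_r^*(\gamma,P). \tag{27}$$

*Proof:* Take $\theta$ slightly above $1/3$ and $\alpha$ so small that $(1-\alpha)^2(1+\theta)>4/3$. Put $p=(1-\alpha)(P-\Pi(\theta)-\alpha)$. Apply Lemma 6(a) if $p>\ell^9$, and Lemma 6(b) otherwise. In the second case $p$ is at most polynomial in $\gamma$, so the last term in (22) is $o(\epsilon_*)$. Both policies eventually satisfy (2). Letting $\alpha\to0$ and then $\theta\to1/3$ gives the upper bound in (26).

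For the lower bounds, pass to a subsequence on which either $P\to\infty$, or $P$ is bounded and $\gamma\to\infty$. In the first case $P-P_c\sim P$, and Theorem 1 with Lemma 3(b) suffices.

In the second case, fix $\theta<\theta'<1/3$ and a small $\alpha>0$. A policy with $J_d\ge e^{-(1+\theta')\gamma^2/2}$ has errors of larger order than $\varphi(\gamma)^{4/3}$. Every other policy satisfies (25). Put $p=P-(1-2\alpha)\Pi(\theta)+\alpha$. By (21), for large $T$ the two tests of Theorem 1 satisfy, respectively,
$$2\mathbb E(U-M)_+^2\le p,\qquad2\mathbb E(U-M')_+^2\le4p.$$
Lemma 3(b) gives
$$J_r\ge(1-o(1))K\varphi(\gamma)^{4/3}p^{-1/3},\qquad J_d\ge(1-o(1))K\varphi(\gamma)^{4/3}(4p)^{-1/3}.$$
Letting $\alpha\to0$ and $\theta\to1/3$ completes the proof. ■

For comparison, consider any schedule that ignores the observations, including those of [1]. In Theorem 1, $U$ is then independent of $Y$, with $\mathbb EU^2\le2P+o(1)$. For bounded $U$, the posterior mean given $X>\gamma$ is $\gamma U/(1+U)+O(1)$ in probability, so the exceedance is missed with probability tending to one. Hence $J_d\ge(1-o(1))Q(\gamma)$ as $\gamma\to\infty$ at fixed $P$. This is the error of a sensor that never samples, and its exponent in (24) is 1.

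## V. Numerical Results

The following values are evaluations of the formulas above. For Wald's test (18), $\int\epsilon=\ln2$ and $\int n=84\zeta(3)/\pi^2$, where $\zeta$ is the Riemann zeta function. This gives $K<1.51$.

One configuration in [1] has $\rho=0.9$, $P_0/\sigma^2=10$, and a hardware energy of $0.5\sigma^2$. In our units $P\approx94.9$ and $E_c=0.5$. Equation (23) gives $P_c\approx3.34$, attained by one patrol sample about every 3.0 seconds. As the threshold grows, the asymptotically optimum policy thus spends about 3.5% of its power on uniform sampling and the rest near threshold crossings.

## VI. Conclusions

We studied power-constrained LSE of a Gauss–Markov process over all causal sensing policies. With real-time decisions and zero hardware energy, the minimum error is that of one sequential test, exactly for $\gamma=0$ and up to a stretched-exponentially small term for each fixed $\gamma$. With any hardware energy, the high-threshold error exponent is given by (24) for both criteria. Above the critical power, the real-time error follows the sharp law (26). The constant for delayed decisions is determined only within the factor $4^{1/3}$. The exact nonasymptotic optimum with hardware energy, the prefactor for $P\le P_c$, and the extension to spatial fields remain open.
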